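# A Short Convergence Proof for the Moreau Envelope Based Difference-of-Weakly-Convex Algorithm for Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel programs with a convex lower level are a standard model for hyperparameter selection. Gao et al. (2023) reformulated them through a Moreau envelope and proposed the inexact proximal difference of weakly convex algorithm (iP-DwCA). Their main theorem gives stationarity of accumulation points, convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property, and a condition for bounded penalty parameters. We give a short, self-contained proof in which all three conclusions come from one inequality for the subproblem. The main new step is to apply the KL inequality at an auxiliary point with a prescribed merit value. The step lengths are then bounded directly by a telescoping series, and the usual recursion disappears.

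## 1. Introduction

In a bilevel program, one block of variables must solve an optimization problem whose data depend on the other block. We study

$$
\text{(BP)}\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x):=\operatorname*{argmin}_{w\in\mathcal F(x)}f(x,w),
$$

where $X\subseteq\mathbb R^n$, $Y\subseteq\mathbb R^m$ and $\mathcal F(x):=\{w\in Y:g(x,w)\le0\}$.

For jointly convex $f$ and $g$, Ye et al. (2023) use the lower-level value function to write (BP) as a difference of convex (DC) program. They solve it by an inexact proximal method with an adaptive penalty. Gao et al. (2022) prove sequential convergence of such a method, using a merit function modelled on that of Liu et al. (2019).

Gao et al. (2023), which we call the source paper, replace the value function by a Moreau envelope, so that $f$ need only be weakly convex jointly. Their main result is the convergence theorem for the resulting algorithm (their Theorem 18). Its proof uses three theorems on the envelope, a constraint qualification argument, a computation of the subdifferential of the merit function, and five results of Ye et al. (2023).

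The KL part of that proof follows Attouch et al. (2013) and Bolte et al. (2014). If $d_k$ is the length of step $k$, the merit value falls by a multiple of $d_k^2$, and the new point has a subgradient of size $O(d_k+d_{k-1})$. These estimates fail to match in two ways. They involve different quantities, and the subgradient is available at the bottom of the decrease, whereas the KL argument needs it at the top. The result is a recursion in three consecutive step lengths, with finite termination as a separate case. Xie et al. (2026) work with the same pair of estimates.

In this paper we remove both mismatches.

1. Squaring the inexactness criterion shows that the merit value falls by at least $s_k^2$, where $s_k$ controls both the step and the residual.
2. The merit function has a variable that normally stores the previous iterate. Moving this variable raises the merit value by exactly $s_k^2$ and keeps a subgradient of size $O(s_k)$.

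The KL inequality at the moved point bounds $s_k$ by one term of a telescoping series. The subgradient itself is the gradient of a quadratic that touches the merit function from below, so its subdifferential is never computed. One short lemma supplies what is needed about the envelope, including the value function case. We assume no result from the source paper or its predecessors, and no abstract convergence theorem.

Several ingredients are borrowed. The partial minimization in Lemma 2 and the comparison of two points in Theorem 7(c) come from the source paper. The limit arguments in Propositions 4 and 6 follow Ye et al. (2023). Squaring a relative error criterion is familiar from Solodov and Svaiter (1999). The finite covering in Proposition 5 is that of Bolte et al. (2014, Lemma 6). Direct telescoping is Łojasiewicz's argument for gradient flows, adapted to smooth descent methods by Absil et al. (2005). Auxiliary variables and points near the iterates also appear in the more general KL framework of Xu et al. (2026), where the points come from a Brøndsted–Rockafellar relation. We have not seen the explicit choice in item 2 elsewhere.

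Section 2 recalls the reformulation, Section 3 treats the envelope, and Section 4 states the algorithm. Section 5 proves the theorem. Section 6 shows that a condition appearing in the source paper's description of the algorithm must be counted among the hypotheses.

## 2. Moreau envelope reformulation

### 2.1 Notation and standard facts

We write $a_+=\max\{a,0\}$, $\delta_U$ for an indicator function, and $\mathcal N_U$ for the normal cone of a convex set. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex.

The Fréchet and limiting subdifferentials are $\hat\partial$ and $\partial$. They coincide for weakly convex functions, and the source paper identifies them. We distinguish them only because weak convexity is assumed on sets that need not be open.

We use four textbook facts.

- **(T1)** One has $\hat\partial\psi_1+\hat\partial\psi_2\subseteq\hat\partial(\psi_1+\psi_2)$, and adding a smooth function shifts $\hat\partial$ and $\partial$ by its gradient. For convex $\psi$, $v\in\hat\partial\psi(z)$ if and only if $z$ minimizes $\psi-\langle v,\cdot\rangle$ (Rockafellar and Wets, 2009, 8.8, 8.12, 10.9).
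- **(T2)** Partial minimization preserves convexity, and a finite convex function on an open convex set is locally Lipschitz (Rockafellar, 1970, Theorems 5.7, 10.4).
- **(T3)** If $A,B$ are real convex functions on a convex set and $\max\{A,B\}\ge0$ there, then $(1-\theta)A+\theta B\ge0$ there for some $\theta\in[0,1]$ (Fan et al., 1957).
- **(T4)** If $\psi_1,\psi_2$ are Lipschitz near $z$ and $z$ minimizes their sum over a closed convex set $U$, then $0\in\partial\psi_1(z)+\partial\psi_2(z)+\mathcal N_U(z)$ (Rockafellar and Wets, 2009, 10.1, 10.10).

### 2.2 The reformulation

**Assumption 1.** The set $Y$ is closed and convex, and $f(x,\cdot)$ and $g(x,\cdot)$ are convex on $Y$ for each $x\in X$.

Write $z=(x,y)$ and $C:=\{(x,y):x\in X,\ y\in\mathcal F(x)\}$. For $\gamma\in(0,\infty]$, with $1/\infty=0$, define

$$
v_\gamma(x,y):=\inf_{w\in\mathcal F(x)}\Big\{f(x,w)+\frac1{2\gamma}\|w-y\|^2\Big\},
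$$

and let $S_\gamma(x,y)$ be the set of minimizers. For $\epsilon\ge0$, consider

$$
(\mathrm{VP})_\gamma^\epsilon\qquad \min_{z\in C}\ F(z)\quad\text{s.t.}\quad f(z)-v_\gamma(z)\le\epsilon .
$$

**Theorem 1** (Gao et al., 2023). *Under Assumption 1, $(\mathrm{VP})_\gamma^0$ and (BP) have the same feasible set.*

*Proof.* Let $(x,y)\in C$ and $\psi=f(x,\cdot)+\delta_{\mathcal F(x)}$. The inequality $f(x,y)\le v_\gamma(x,y)$ says that $y$ minimizes $\psi+\frac1{2\gamma}\|\cdot-y\|^2$. The quadratic has zero gradient at $y$, so by (T1) this holds exactly when $y$ minimizes $\psi$. ∎

## 3. Properties of the envelope

**Assumption 2.** The set $X$ is convex and lies in an open convex set $\mathcal O$ on which $\mathcal F(x)\ne\emptyset$. The components $g_j$ of $g$ are convex on $\mathcal O\times Y$, and $f$ is $\rho_f$-weakly convex on $D:=\{(x,w)\in\mathcal O\times Y:g(x,w)\le0\}$.

From now on, either $\rho_f>0$ and $0<\gamma<1/\rho_f$, or $\rho_f=0$ and $\gamma=\infty$. Put $\kappa=1-\gamma\rho_f$ in the first case and $\kappa=1$ in the second. Fix $\rho_v\ge\rho_f/\kappa$.

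**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose that $\bar z=(\bar x,\bar y)\in C$, $\tilde y\in S_\gamma(\bar z)$, $p=(\bar y-\tilde y)/\gamma$ and $(\xi,p)\in\hat\partial(f+\delta_D)(\bar x,\tilde y)$. Then $V:=v_\gamma+\frac{\rho_v}2\|\cdot\|^2$ is finite, convex and locally Lipschitz on $\mathcal O\times\mathbb R^m$, and $\zeta:=(\xi,p)+\rho_v\bar z$ belongs to $\hat\partial V(\bar z)$.*

*Proof.* We have $V(z)=\inf_w\Psi(z,w)$, where

$$
\Psi(x,y,w):=(f+\delta_D)(x,w)+\frac1{2\gamma}\|w-y\|^2+\frac{\rho_v}2\|(x,y)\|^2 .
$$

This is the sum of the convex function $(f+\delta_D+\frac{\rho_f}2\|\cdot\|^2)(x,w)$ and the convex quadratic

$$
\frac{\rho_v-\rho_f}2\|x\|^2+\frac{\rho_v-\rho_f/\kappa}2\|y\|^2+\frac1{2\gamma\kappa}\|\kappa w-y\|^2 .
$$

By (T1), $(\zeta,0)\in\hat\partial\Psi(\bar z,\tilde y)$, and hence $\Psi(z,w)\ge V(\bar z)+\langle\zeta,z-\bar z\rangle$ for all $(z,w)$. Minimizing over $w$ gives the subgradient inequality, and in particular $V>-\infty$. Also $V<\infty$ on $\mathcal O\times\mathbb R^m$, because $\mathcal F(x)\neq\emptyset$ there. Now apply (T2). ∎

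## 4. The algorithm iP-DwCA

### 4.1 The DC form of the problem

**Assumption 3.** The objective is $F=F_1-F_2$, with $F_1,F_2$ both $\rho_F$-weakly convex on $X\times Y$. The set $C$ is closed, and $F_1,F_2,f$ are Lipschitz near each point of $C$.

Define

$$
\begin{aligned}
G_0&=F_1+\tfrac{\rho_F}2\|\cdot\|^2, & H_0&=F_2+\tfrac{\rho_F}2\|\cdot\|^2,\\
G_1&=f+\tfrac{\rho_v}2\|\cdot\|^2, & H_1&=v_\gamma+\tfrac{\rho_v}2\|\cdot\|^2+\epsilon,
\end{aligned}\tag{1}
$$

and $P_i=G_i-H_i$. Then $(\mathrm{VP})_\gamma^\epsilon$ asks to minimize $P_0$ over $C$ subject to $P_1\le0$. (The corresponding display in the source paper prints $-\epsilon$. Its problem and algorithm both correspond to $+\epsilon$.)

A point $\bar z\in C$ is a *KKT point* if, for some $\lambda\ge0$,

$$
\begin{gathered}
0\in\partial G_0(\bar z)-\partial H_0(\bar z)+\lambda\big(\partial G_1(\bar z)-\partial H_1(\bar z)\big)+\mathcal N_C(\bar z),\\
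P_1(\bar z)\le0,\qquad \lambda P_1(\bar z)=0 .
\end{gathered}\tag{2}
$$

The quadratic terms cancel, so the inclusion is the same as $0\in\partial F_1-\partial F_2+\lambda(\partial f-\partial v_\gamma)+\mathcal N_C$ at $\bar z$.

### 4.2 The iteration

Choose $z^0\in C$, any $z^{-1}$, and positive constants $\alpha,\beta_0,\delta_\beta,c_\beta$. Write $d_k:=\|z^{k+1}-z^k\|$. Since the theorem concerns infinite sequences, we omit the stopping test.

**Step 1.** Find $\tilde y^k\in S_\gamma(z^k)$ and put $p^k=(y^k-\tilde y^k)/\gamma$. With $f$ and $g$ evaluated at $(x^k,\tilde y^k)$, choose a multiplier $\eta^k\ge0$ and a vector $\xi_1^k$ such that $\sum_j\eta_j^kg_j=0$ and

$$
p^k\in\hat\partial_yf+\sum_j\eta^k_j\hat\partial_yg_j+\mathcal N_Y(\tilde y^k),\qquad
\xi_1^k\in\hat\partial_xf+\sum_j\eta^k_j\hat\partial_xg_j .
$$

Choose $\xi_0^k\in\hat\partial F_2(z^k)$. Set $\zeta_0^k=\xi_0^k+\rho_Fz^k$ and $\zeta_1^k=(\xi_1^k,p^k)+\rho_vz^k$.

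**Step 2.** Form

$$
\ell_i^k(z):=G_i(z)-H_i(z^k)-\langle\zeta_i^k,z-z^k\rangle,\qquad
\varphi_k:=\ell_0^k+\beta_k(\ell_1^k)_++\tfrac\alpha2\|\cdot-z^k\|^2,
$$

and find $z^{k+1}\in C$ with

$$
\operatorname{dist}\big(0,\hat\partial\varphi_k(z^{k+1})+\mathcal N_C(z^{k+1})\big)\le\frac{\alpha}{\sqrt2}\,d_{k-1}.\tag{3}
$$

**Step 3.** Put $t^{k+1}=\ell_1^k(z^{k+1})_+$. Set $\beta_{k+1}=\beta_k+\delta_\beta$ if

$$
\beta_kd_k<c_\beta\quad\text{and}\quad d_k<c_\beta t^{k+1},\tag{4}
$$

and $\beta_{k+1}=\beta_k$ otherwise. This is the source paper's test with denominators cleared.

**Assumption 4.** For every $k$, the multiplier $\eta^k$ exists, and the partial derivative formula $\hat\partial h=\hat\partial_xh\times\hat\partial_yh$ holds at $(x^k,\tilde y^k)$ for $h=f$ and for each $h=g_j$.

Assumptions 1–4 are the source paper's hypotheses, regrouped. Two of them occur there outside the theorem's statement. Closedness of $C$ is part of its definition of a DC program, and the partial derivative formula is part of its description of Step 1.

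By Assumption 4, $(\xi_1^k,p^k)\in\hat\partial f(x^k,\tilde y^k)+\nu$ for some $\nu\in\sum_j\eta_j^k\hat\partial g_j(x^k,\tilde y^k)+\{0\}\times\mathcal N_Y(\tilde y^k)$. For $(x,w)\in D$, convexity and complementarity give

$$
\langle\nu,(x,w)-(x^k,\tilde y^k)\rangle\le\sum_j\eta_j^kg_j(x,w)\le0 .
$$

Thus $\nu$ is normal to $D$, and by (T1) Lemma 2 applies at $z^k$. We obtain the following property.

> **(DC)** The set $C$ is closed and convex. The functions $G_i,H_i$ are convex on $C$ and Lipschitz near each of its points, and $\zeta_i^k\in\hat\partial H_i(z^k)$.

## 5. Theoretical analysis

### 5.1 The iteration for a general DC program

This subsection uses only (DC) and Steps 2 and 3. **Throughout it, $\{z^k\}$ is assumed bounded.** By (DC), the sequence $\zeta^k=(\zeta_0^k,\zeta_1^k)$ is then bounded, and $P_i\le\ell_i^k$ on $C$ with equality at $z^k$.

Call a subsequence *settled* if $z^k\to\bar z$, $\zeta^k\to\bar\zeta$ and $d_k\to0$ along it. In that case $\bar z\in C$, $\bar\zeta_i\in\partial H_i(\bar z)$, and by continuity

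$$
\ell_i^k(z)\to\bar\ell_i(z):=G_i(z)-H_i(\bar z)-\langle\bar\zeta_i,z-\bar z\rangle,\qquad
\ell_i^k(z^{k+1})\to\bar\ell_i(\bar z)=P_i(\bar z).\tag{5}
$$

Put $\mu_k:=\ell_0^k(z^{k+1})+\beta_kt^{k+1}$. All three conclusions will come from inequality (7) below.

**Lemma 3.** *For each $k$ there are a vector $r^k$ and a number $\lambda_k\in[0,\beta_k]$ such that*

$$
\|r^k+\alpha(z^{k+1}-z^k)\|\le\frac\alpha{\sqrt2}d_{k-1},\qquad
\lambda_k\ell_1^k(z^{k+1})=\beta_kt^{k+1},\tag{6}
$$

$$
\ell_0^k(z)+\lambda_k\ell_1^k(z)\ge\mu_k+\langle r^k,z-z^{k+1}\rangle\qquad\text{for all }z\in C.\tag{7}
$$

*Proof.* By (3) and (T1), the closed set $\hat\partial(\varphi_k+\delta_C)(z^{k+1})$ contains a vector $e$ with $\|e\|\le\alpha d_{k-1}/\sqrt2$. Then $r^k:=e-\alpha(z^{k+1}-z^k)$ is a subgradient of the convex function $\ell_0^k+\beta_k(\ell_1^k)_++\delta_C$ at $z^{k+1}$.

With $A:=\ell_0^k-\mu_k-\langle r^k,\cdot-z^{k+1}\rangle$, this says that $\max\{A,A+\beta_k\ell_1^k\}\ge0$ on $C$. So (T3) gives (7) with $\lambda_k=\theta\beta_k$. Taking $z=z^{k+1}$ gives $\lambda_k\ell_1^k(z^{k+1})\ge\beta_kt^{k+1}$, and the reverse inequality holds because $0\le\lambda_k\le\beta_k$. ∎

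If $\{\beta_k\}$ is bounded, it is eventually equal to a constant $\beta$. Define

$$
a_k:=\mu_k+\frac\alpha4d_k^2,\qquad
s_k:=\Big(\frac1{2\alpha}\|r^k\|^2+\frac\alpha4d_k^2\Big)^{1/2}.
$$

**Proposition 4.** *Suppose that $\{\beta_k\}$ is bounded. Then, for all large $k$,*

$$
a_k+s_k^2\le a_{k-1}.\tag{8}
$$

*Moreover, $a_k$ has a finite limit $\bar a$, $s_k\to0$, and every accumulation point of $\{z^k\}$ is a KKT point.*

*Proof.* Squaring the inequality in (6) and dividing by $2\alpha$ gives

$$
\langle r^k,z^k-z^{k+1}\rangle\ge s_k^2+\frac\alpha4d_k^2-\frac\alpha4d_{k-1}^2 .
$$

Take $z=z^k$ in (7). Since $\ell_i^k(z^k)=P_i(z^k)\le\ell_i^{k-1}(z^k)$, the left side is at most $\mu_{k-1}$ once $\beta_{k-1}=\beta$. This proves (8). The numbers $a_k\ge P_0(z^{k+1})$ are bounded below, so $a_k\to\bar a\in\mathbb R$ and $s_k\to0$. In particular, $r^k\to0$ and $d_k\to0$.

For large $k$, test (4) fails although its first half holds. Hence $t^{k+1}\le d_k/c_\beta\to0$.

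Given an accumulation point $\bar z$, choose a settled subsequence with $z^k\to\bar z$ and $\lambda_k\to\lambda$. By (5) and (6), $P_1(\bar z)\le0$ and $\lambda P_1(\bar z)=0$. The limit of (7) is $\bar\ell_0+\lambda\bar\ell_1\ge P_0(\bar z)$ on $C$, with equality at $\bar z$. Now (T4) gives (2). ∎

For sequential convergence, the source paper uses the merit function

$$
\begin{aligned}
E_\beta(z,u,\zeta):={}&G_0(z)-\langle\zeta_0,z\rangle+H_0^*(\zeta_0)
+\beta\big(G_1(z)-\langle\zeta_1,z\rangle+H_1^*(\zeta_1)\big)_+\\
&+\delta_C(z)+\frac\alpha4\|z-u\|^2 .
\end{aligned}
$$

Here $H_i^*(\zeta_i)=\sup_z\{\langle\zeta_i,z\rangle-H_i(z)\}$. The supremum may be taken over any fixed convex set containing $C$ on which $H_i$ is convex. For every such choice, $E_\beta$ is lower semicontinuous and

$$
H_i^*(\zeta_i)\ge\langle\zeta_i,z^k\rangle-H_i(z^k),\quad\text{with equality when }\zeta_i=\zeta_i^k.\tag{9}
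$$

A proper lower semicontinuous function $E$ is a *KL function* if, for each $\bar\omega$ with $\hat\partial E(\bar\omega)\ne\emptyset$, there are an open neighborhood $W$, a number $\tau>0$, and a continuous concave $\phi:[0,\tau)\to[0,\infty)$ with the following properties. We have $\phi(0)=0$, $\phi$ is $C^1$ with $\phi'>0$ on $(0,\tau)$, and

$$
\phi'\big(E(\omega)-E(\bar\omega)\big)\,\|v\|\ge1
$$

whenever $\omega\in W$, $0<E(\omega)-E(\bar\omega)<\tau$ and $v\in\hat\partial E(\omega)$. The version of this definition with $\partial$ implies the one given here.

**Proposition 5.** *If $\{\beta_k\}$ is bounded and $E_\beta$ is a KL function, then $\sum_kd_k<\infty$.*

*Proof.* Write $E=E_\beta$, and take $k$ large throughout. Apply (9), then $\beta b_+\ge\lambda_kb$ for $b\in\mathbb R$, then (7). This gives $E\ge Q_k$ everywhere, where

$$
Q_k(z,u,\zeta):=\mu_k+\langle r^k,z-z^{k+1}\rangle
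-\big\langle\zeta_0-\zeta_0^k+\lambda_k(\zeta_1-\zeta_1^k),\,z-z^k\big\rangle+\frac\alpha4\|z-u\|^2 .
$$

Equality holds at $(z^{k+1},u,\zeta^k)$ for *every* $u$. We use this freedom to choose $u^k$ with

$$
\frac\alpha4\|z^{k+1}-u^k\|^2=\frac\alpha4d_k^2+s_k^2,
$$

and put $\omega^k:=(z^{k+1},u^k,\zeta^k)$. Since $Q_k$ touches $E$ from below at $\omega^k$, the vector

$$
v^k:=\nabla Q_k(\omega^k)=\Big(r^k+\tfrac\alpha2(z^{k+1}-u^k),\ \tfrac\alpha2(u^k-z^{k+1}),\ z^k-z^{k+1},\ \lambda_k(z^k-z^{k+1})\Big)
$$

belongs to $\hat\partial E(\omega^k)$. Each of $\|r^k\|$, $d_k$ and $\|z^{k+1}-u^k\|$ is at most a constant times $s_k$. Hence, for some $K$ depending only on $\alpha$ and $\beta$,

$$
E(\omega^k)=a_k+s_k^2,\qquad\|v^k\|\le Ks_k.\tag{10}
$$

The sequence $\{\omega^k\}$ is bounded. Let $\bar\omega$ be one of its accumulation points. Lower semicontinuity gives $E(\bar\omega)\le\bar a$. Passing to the limit in $E\ge Q_k$ gives $E(\omega)\ge\bar a-(1+\beta)\|\omega-\bar\omega\|^2$ for all $\omega$. Thus $E(\bar\omega)=\bar a$ and $0\in\hat\partial E(\bar\omega)$, so the KL property applies at $\bar\omega$.

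Finitely many of the resulting neighborhoods cover the compact set of accumulation points, and their union contains $\omega^k$ for all large $k$. Let $\phi$ be the sum of the corresponding concave functions, on their common domain.

Put $b_k:=a_k-\bar a\ge0$. If $s_k>0$, then (10) gives $Ks_k\,\phi'(b_k+s_k^2)\ge1$. By concavity and (8),

$$
s_k\le Ks_k^2\,\phi'(b_k+s_k^2)
\le K\big[\phi(b_k+s_k^2)-\phi(b_k)\big]
\le K\big[\phi(b_{k-1})-\phi(b_k)\big].
$$

The resulting bound is trivial if $s_k=0$. The right side telescopes, and $d_k\le2s_k/\sqrt\alpha$. ∎

**Proposition 6.** *If $\{\beta_k\}$ is unbounded, there is a settled subsequence for which $P_1(\bar z)\ge0$ and $\bar z$ minimizes $\bar\ell_1$ over $C$.*

*Proof.* Test (4) holds for infinitely many $k$. Along these indices, $d_k<c_\beta/\beta_k\to0$ and $t^{k+1}=\ell_1^k(z^{k+1})>0$. By (6), $\lambda_k=\beta_k$ and $r^k$ is bounded. Pass to a settled subsequence and divide (7) by $\beta_k$. In the limit,

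$$
\bar\ell_1(z)\ge\lim t^{k+1}=\bar\ell_1(\bar z)=P_1(\bar z)\ge0\qquad\text{for all }z\in C.\qquad∎
$$

By (T4), such a point satisfies $0\in\partial G_1(\bar z)-\partial H_1(\bar z)+\mathcal N_C(\bar z)$. It therefore violates the constraint qualification called ENNAMCQ in the source paper. So Propositions 4–6 also give that paper's theorem on general DC programs.

### 5.2 Convergence of iP-DwCA

We can now prove the main theorem of the source paper.

**Theorem 7** (Gao et al., 2023, Theorem 18). *Let Assumptions 1–4 hold, and suppose that the sequence $\{z^k\}$ generated by iP-DwCA is bounded.*

*(a) If $\{\beta_k\}$ is bounded, every accumulation point of $\{z^k\}$ is a KKT point of $(\mathrm{VP})_\gamma^\epsilon$.*

*(b) If, in addition, $E_\beta$ with the data (1) is a KL function, then $\{z^k\}$ has finite length and converges to a KKT point.*

*(c) Let $\epsilon>0$. Suppose that $\gamma=\infty$, or that $f(\bar x,\cdot)+\delta_C(\bar x,\cdot)$ is strictly convex for every accumulation point $\bar x$ of $\{x^k\}$. Then $\{\beta_k\}$ is bounded.*

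*Proof.* Property (DC) was verified in Section 4.2, so (a) and (b) follow from Propositions 4 and 5.

For (c), suppose that $\{\beta_k\}$ is unbounded and take the subsequence of Proposition 6. Along it $\zeta_1^k$ and $z^k$ converge, so $p^k$ has a limit $p$. Put $\psi:=f(\bar x,\cdot)+\delta_C(\bar x,\cdot)$. For $y\in\mathcal F(\bar x)$,

$$
\bar\ell_1(\bar x,y)=\psi(y)-\langle p,y\rangle+\frac{\rho_v}2\|y-\bar y\|^2+\text{constant}.
$$

The point $\bar y$ minimizes this function. By (T1), it therefore minimizes $\psi-\langle p,\cdot\rangle$.

If $\gamma=\infty$, then $p=0$. So $\bar y$ minimizes $\psi$, and $v_\gamma(\bar z)=f(\bar z)$.

If $\gamma<\infty$, then $\tilde y^k=y^k-\gamma p^k\to\tilde y:=\bar y-\gamma p$. Since $C$ is closed and $f,v_\gamma$ are continuous on $C$, we have $\tilde y\in S_\gamma(\bar z)$. By (T1), $\tilde y$ also minimizes $\psi-\langle p,\cdot\rangle$. Strict convexity forces $\tilde y=\bar y$, and again $v_\gamma(\bar z)=f(\bar z)$.

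In both cases $P_1(\bar z)=-\epsilon<0$, contrary to Proposition 6. ∎

The source paper also assumes that $F$ is bounded below on $C$, which we did not need.

**Remark.** If the functions and sets defining the problem are semi-algebraic, then so is $E_\beta$, with conjugates taken over $C$. It is then a KL function (Bolte et al., 2007), and Theorem 7 yields the source paper's semi-algebraic corollary. For smooth data and a lower-level feasible set independent of $x$, Alcantara et al. (2026) obtain the constraint qualification behind (c) under a condition weaker than strict convexity.

## 6. An example on the partial derivative formula

We listed the partial derivative formula as a hypothesis because Theorem 7(a) is false without it. Take $X=Y=\mathbb R$, no constraint $g$, and

$$
f(x,y)=|x-y|,\qquad F_1(z)=\tfrac12\|z-(-1,1)\|^2,\qquad F_2=0 .
$$

Let $\rho_F=0$, $\rho_f=\frac12$, $\gamma=\rho_v=\beta_0=1$, $\epsilon=\frac38$ and $z^0=(0,\frac12)$. All the other hypotheses on the data hold, and $v_\gamma(x,y)=\frac12(y-x)^2$ near $z^0$.

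Step 1 gives $\tilde y^0=0$ and $p^0=\frac12$, and it permits $\xi_1^0=0\in\hat\partial_xf(0,0)$. With this choice,

$$
\ell_1^0(z^0)=0,\qquad\nabla\ell_1^0(z^0)=(-1,\tfrac12)=-\nabla F(z^0).
$$

So $z^0$ solves the subproblem exactly and $t^1=0$. Repeating the choice keeps $z^k$ and $\beta_k$ constant. However, $\nabla(f-v_\gamma)(z^0)=(-\frac12,\frac12)$ is not parallel to $\nabla F(z^0)=(1,-\frac12)$. Hence $z^0$ is not a KKT point.
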